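# The Channel Capacity of a Weakly Nonlinear Fiber Link: a short derivation with corrected coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Narimanov–Mitra expansion of the capacity of an amplified fiber link, for weak nonlinearity and large signal-to-noise ratio. The proof holds on any fixed periodic time window, and the limit of a long window is taken in the coefficients. It uses the conservation laws of the fiber and only the first-order solution of the propagation equation. The capacity is the Shannon value less a leakage term and a noise term. The explicit expressions originally given for these terms are incorrect, and we derive the correct ones.

## I. Introduction

A linear channel of bandwidth $W$, with signal power $P_0$ and Gaussian noise of power $P_N$, has the capacity [1]
$$C=W\log(1+P_0/P_N). \tag{1}$$
In an optical fiber the Kerr effect couples the frequencies of the signal to each other and to the amplifier noise. Narimanov and Mitra [2] expanded the capacity in the Kerr coefficient $\gamma$. For $P_0\gg P_N$ they found that (1) is replaced by
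$$C=W\log(1+P_0/P_N)-\Delta C_1-\Delta C_2+O(\gamma^4), \tag{2}$$
where $\Delta C_1$ comes from the power scattered out of the band and $\Delta C_2$ from the change in the noise entropy. Their method is to solve the propagation equation to second order, iterate over the spans, and expand the conditional and output densities. Most of that calculation is omitted from [2].

The closest later work concerns distributed noise. Terekhov, Reznichenko and Turitsyn [3] obtained the mutual information for a Gaussian input from a path integral. Reznichenko, Chernykh, Sedov and Terekhov [4] included a projecting receiver and optimized the input, finding that this gains only $O(\gamma^4)$. These are also formal second-order expansions of the conditional density.

Here we prove (2) without computing either density or the second-order field. One lemma, which compares the change of volume with the change of energy, gives both entropies. The Gibbs inequality then bounds the rate of every other input.

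Several ingredients are borrowed. Conservation of energy and volume was used to bound the capacity by Kramer, Yousefi and Kschischang [5]. Jacobians and linearized noise covariances appear in [3], [4] and [6]. The lemma rests on the finite-dimensional case of Ramer's change of variables [7], the upper bound follows the duality method [8], and the Gaussian averages are those of the Gaussian-noise model [9].

Two qualifications are needed.

* The formulas printed in [2] for $\Delta C_1$ and $\Delta C_2$ cannot be proved, because they are false. For one span without dispersion the printed loss is too small by a factor of four. Moreover, the remainder in (2) is $O(\gamma^4)$ only if the cubic terms of $\Delta C_{1,2}$ are retained. We prove the corrected statement.
* As in the formal expansion of [2], the number of modes tends to infinity coefficient by coefficient. Our error bound is uniform in the noise power. We do not prove that it is uniform in the length of the time window.

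## II. The Fiber Link as an Information Channel

We consider fields of period $T$, with frequencies $\omega_m=2\pi m/T$. The signal band $B=\{m:|m|<M/2\}$ contains an odd number $M=WT$ of modes. The transmitter excites only these modes, and the receiver records only these. We write $\Pi$ for the projection on $B$, and $\Pi^\perp=1-\Pi$.

The power of a mode is measured in units of $P_0/M$. The input $x$ and output $y$ are then vectors in $\mathbb C^M$, and the capacity, in nats per unit time, is
$$C=\frac1T\sup_{\mathbb E|x|^2\le M}\big\{H[y]-\mathbb E\,H[y|x]\big\}. \tag{3}$$
Here $H[y|x]$ is the differential entropy of the output for a given input $x$. The constraint $\mathbb E|x|^2=M$ gives the same supremum, since unused power can be spent on a symbol of arbitrarily small probability.

A *standard Gaussian* vector $\zeta$ has density proportional to $e^{-|\zeta|^2}$. Derivatives, transposes, traces and determinants refer to the underlying real spaces. We will use the Gibbs inequality, $H[y]\le-\mathbb E\log p(y)$ for every probability density $p$.

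## III. The Model

The link consists of $N$ fibers of length $d$. In each of them the envelope obeys
$$\partial_zA+\beta_1\partial_tA+\tfrac i2\beta_2\partial_t^2A+\tfrac\alpha2A=i\gamma|A|^2A ,$$
and an amplifier at the end restores the lost power. We remove the linear evolution by writing
$$A=\sqrt{P_0w(z)/M}\,\sum_m u_m(z)\,e^{i\omega_m(t-\beta_1z)+i\beta_2\omega_m^2s(z)/2},\qquad w(z)=e^{-\alpha(z\bmod d)} .$$
For the link of [2], $s(z)=z$. We also allow $s(z)=z\bmod d$, which means that the dispersion is compensated after every span. With $\kappa=\gamma P_0/M$,
$$\frac{du_m}{dz}=i\kappa w(z)\sum_{m_1+m_2=m_3+m}e^{i\phi s(z)}u_{m_1}u_{m_2}\bar u_{m_3},\qquad \phi=-\beta_2(\omega_m-\omega_{m_1})(\omega_m-\omega_{m_2}). \tag{4}$$
The sum includes the modes outside the band. We use the global $L^2$ solution of the periodic cubic equation [10]. For large fields we need only the fact that it conserves $|u|$.

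The amplifier at $z=kd$ adds to $u$ the noise
$$n_k=\sqrt{\varepsilon/N}\,\xi_k,\qquad \varepsilon=P_N/P_0\le1,$$
where the $\xi_k$ are independent standard Gaussian vectors on a finite band $B'$. Since [2] can be read either way, we treat both in-band noise ($B'=B$, denoted $\theta=0$) and broadband noise ($B'\supseteq B+B-B$, denoted $\theta=1$). The input-output relation is $y=\Phi(x,n)=\Pi u(Nd+)$, with $u(0)=x$.

Three properties of the link will be used. The first two are checked in Appendix I.

**(a)** The fibers conserve $|u|^2$.

**(b)** The linearization of (4) has the form $dv/dz=i\gamma Sv$, with $S$ real-linear and symmetric. Hence it conserves $\mathrm{Re}\langle iv,v'\rangle$ for any two solutions, and $\mathrm{tr}(\Pi\,iS\,\Pi)=0$.

**(c)** The last noise $n_N$ is simply added to the output. Thus, given $x$ and the earlier noises, $y$ has density at most $(N/\pi\varepsilon)^M$. Also $H[y|x]\ge M\log(\pi e\varepsilon/N)$ for every $x$.

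## IV. The Perturbative Framework

All parameters except $\gamma$ and $\varepsilon$ are fixed, and $|\gamma|$ is small. Constants, denoted by $c$, depend on neither. Put
$$R=\log(1/|\gamma|),\qquad \eta=\gamma^4+\gamma^2\sqrt\varepsilon .$$
A quantity is *negligible* if it is $O(|\gamma|^k)$ for every $k$, uniformly in $\varepsilon$. Gaussian tails beyond a fixed multiple of $R$ are negligible. We write $\tilde O(t)$ for a quantity bounded by $c|t|(1+|x|^q+|\xi|^q)$ when $|x|,|\xi|\le R$, for some fixed $q$.

For $|x|,|n|\le R$ the series
$$\Phi(x,n)=y_0+\gamma\Phi_1(x,n)+\gamma^2\Phi_2(x,n)+\cdots,\qquad y_0=x+\Pi\sum_kn_k,$$
converges and may be differentiated term by term (Appendix I). The term $\gamma\Phi_1$ is the in-band part of the integral of (4) along the linear solution. By (b), therefore,
$$\text{the derivative of }\Phi_1\text{ with respect to }x\text{, or to any }\Pi n_k\text{, has zero trace.} \tag{5}$$

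Let $F(x)=\Phi(x,0)$ be the noiseless output. For $|x|\le R$ and *all* $\xi$,
$$|y-F(x)|\le c\sqrt\varepsilon\,|\xi| . \tag{6}$$
If $|n|\le R$, this holds because $D\Phi$ is bounded. Otherwise (a) gives $|y-F(x)|\le2R+\sqrt N|n|\le c|n|$.

The two corrections are averages of the functions
$$\ell(x)=|x|^2-|F(x)|^2,\qquad g(x)=\tfrac12\log\det\Gamma,$$
where $\Gamma=LL^{\mathsf T}$ and $L=N^{-1/2}D_n\Phi(x,0)$. By (a), $\ell$ is the squared norm of the noiseless out-of-band field, so its series starts at $\gamma^2$. By (5), so does the series of $g$. Hence $\ell$, $g$ and their gradients are $\tilde O(\gamma^2)$.

Both entropies will follow from the next statement.

**Lemma.** *Let $\zeta$ be a standard Gaussian vector of fixed dimension, and let $Z=G\zeta\in\mathbb C^M$, where $GG^{\mathsf T}=1$. Let $U$ be a random vector with density at most $c$ and $\mathbb E|U|^4\le c$. Suppose that on the event $\Omega=\{|\zeta|\le R\}$ we have $U=Z+r(\zeta)$, with $r$ smooth and $|r|,\|Dr\|\le R^{-2}$. Put*
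$$\mu=\log\det(1+Dr\,G^{\mathsf T}),\qquad \nu=|U|^2-|Z|^2 .$$
*Then, up to negligible terms,*
$$\mathbb E_\Omega\,\mu\;\le\;H[U]-M\log\pi e\;\le\;\mathbb E_\Omega\,\nu\;\le\;\mathbb E_\Omega\,\mu+\mathbb E_\Omega(\mu-\nu)^2, \tag{7}$$
*where $\mathbb E_\Omega$ denotes integration over $\Omega$.*

*Proof.* The middle inequality is the Gibbs inequality with the standard Gaussian density.

The map $\tau(\zeta)=\zeta+G^{\mathsf T}r(\zeta)$ replaces $Z$ by $U$ and keeps the component $Z'$ of $\zeta$ in $\ker G$. Its Jacobian is $e^\mu$, and it increases $|\zeta|^2$ by $\nu$. By the contraction principle, it is injective on the ball of radius $R$, and its image contains the ball of radius $R-1$. The Gaussian measure of this image is $\mathbb E_\Omega e^{\mu-\nu}$, which therefore differs negligibly from $1$. Since $|\mu-\nu|\le1$, the bound $e^t\le1+t+t^2$ gives the last inequality.

For the first inequality, change variables and use subadditivity:
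$$H[\zeta\,|\,\Omega]+\mathbb E[\mu\,|\,\Omega]=H[U,Z'\,|\,\Omega]\le H[U\,|\,\Omega]+H[Z'\,|\,\Omega].$$
Conditioning on $\Omega$ changes $H[\zeta]$ negligibly. It lowers the second moment of $Z'$, so $H[Z'|\Omega]\le H[Z']$. This gives the required bound for $H[U|\Omega]$. The complement of $\Omega$ has negligible probability $\delta$, and on it $U$ has conditional density at most $c/\delta$. Hence $H[U]\ge(1-\delta)H[U|\Omega]+\delta\log(\delta/c)$, which completes the proof. ∎

## V. The Capacity of the Fiber Link

Let $\langle\cdot\rangle$ denote the average over a standard Gaussian $x$ conditioned on $|x|\le R$, and define
$$\Delta C_1=\langle\ell\rangle/T,\qquad \Delta C_2=\langle g\rangle/T .$$
The cutoff $R$ affects no coefficient of their expansions in $\gamma$. To write the leading coefficients, put
$$K_k=\int_{kd}^{Nd}w(z)\,e^{i\phi s(z)}dz .$$
Let $\mathrm{av}$ denote the average over $k=1,\dots,N$. Let $\sum_{\rm in}$ and $\sum_{\rm out}$ run over the solutions of $m_1+m_2=m_3+m$ with $m_1,m_2,m_3\in B$, and with $m\in B$ or $m\notin B$ respectively.

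**Theorem.** *Fix the link, the power $P_0$ and the window $T$. As $\gamma\to0$, uniformly in $0<P_N\le P_0$,*
$$C=W\log\Big(1+\frac{P_0}{P_N}\Big)-\Delta C_1-\Delta C_2+O\Big(\gamma^4+\gamma^2\sqrt{P_N/P_0}\Big). \tag{8}$$
*The truncated Gaussian input attains this value within the same error. Moreover,*
$$\Delta C_1=\frac{W(\gamma P_0)^2}{M^3}\;2\sum_{\rm out}|K_0|^2+O(\gamma^3), \tag{9}$$
$$\Delta C_2=\frac{W(\gamma P_0)^2}{M^3}\Big[4\sum_{\rm in}\big(\mathrm{av}|K_k|^2-|\mathrm{av}K_k|^2\big)+2(3\theta-1)\sum_{\rm out}\mathrm{av}|K_k|^2\Big]+O(\gamma^3). \tag{10}$$

Because the error in (8) is uniform, the limits of weak nonlinearity and weak noise can be taken in either order. We prove the theorem in four steps.

*The conditional entropy.* Fix $|x|\le R$ and apply the Lemma with
$$\zeta=\xi,\qquad G=\Gamma^{-1/2}L,\qquad U=(\varepsilon\Gamma)^{-1/2}\big(y-F(x)\big).$$
The density and moment bounds follow from (c) and (6). We have $r(0)=0$ and
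$$Dr=(N\Gamma)^{-1/2}\big[D_n\Phi(x,n)-D_n\Phi(x,0)\big]=\tilde O(\gamma\sqrt\varepsilon),$$
so $\nu=\tilde O(\gamma\sqrt\varepsilon)$. At $\gamma=0$ we have $\Gamma=1$ and $G^{\mathsf T}v=N^{-1/2}(v,\dots,v)$. Thus (5) removes the first-order term of $\mu$, and $\mu=\tilde O(\gamma^2\sqrt\varepsilon)$. By (7),
$$H[y|x]=M\log\pi e\varepsilon+g(x)+\tilde O(\eta). \tag{11}$$

*The output entropy.* Compare the terms of order $\gamma^2$ and higher in $|y|^2$ with their values at $n=0$. This gives
$$|y|^2-|y_0|^2=2\gamma\,\mathrm{Re}\langle y_0,\Phi_1\rangle-\ell(x)+\tilde O(\gamma^2\sqrt\varepsilon). \tag{12}$$
The first term on the right vanishes at $n=0$, so it is $\tilde O(\gamma\sqrt\varepsilon)$.

Its average over the noise is zero. Indeed, in the contribution from position $z$, the noise added beyond $z$ averages out. What remains is proportional to the time integral of
$$|A_{\rm in}+A_{\rm out}|^2\,\mathrm{Im}(\bar A_{\rm in}A_{\rm out}),$$
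where $A_{\rm in}$ and $A_{\rm out}$ are the in-band and out-of-band parts of the linear field. At each time $A_{\rm out}$ is circularly symmetric and independent of $A_{\rm in}$. Reflecting it in the line through $0$ and $A_{\rm in}$ reverses the sign. Hence, for $|x|\le R$,
$$\mathbb E\big[|y|^2\,\big|\,x\big]=|x|^2+M\varepsilon-\ell(x)+\tilde O(\eta). \tag{13}$$

Now take the truncated Gaussian input: draw a standard Gaussian $x_0$, put $x=x_0$ if $|x_0|\le R$, and redraw otherwise. Apply the Lemma with
$$\zeta=(x_0,\xi),\qquad Z=\frac{x_0+\Pi\sum_kn_k}{\sqrt{1+\varepsilon}},\qquad U=\frac y{\sqrt{1+\varepsilon}} .$$
Here $r$ and $Dr$ are $\tilde O(\gamma)$, and the moment bound follows from (a). To bound the density of $U$, condition on $n'=(n_1,\dots,n_{N-1})$. If $|n'|\le R$, the map $x\mapsto y$ is injective with Jacobian close to $1$. The opposite event has probability at most $ce^{-1/\varepsilon}$, which outweighs the factor $\varepsilon^{-M}$ in (c).

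By (5), $\mu=\tilde O(\gamma^2)$. By (12), $\nu=\tilde O(\gamma^2+|\gamma|\sqrt\varepsilon)$. Thus $\mathbb E_\Omega(\mu-\nu)^2=O(\eta)$, and (7) and (13) give
$$H[y]=M\log\pi e(1+\varepsilon)-\langle\ell\rangle+O(\eta).$$
Subtracting the average of (11), we see that this input attains (8).

*The maximum over inputs.* For any $x$, define
$$\Lambda(x)=H[y|x]-M\log\pi e\varepsilon+\frac{|x|^2+M\varepsilon-\mathbb E[|y|^2|x]}{1+\varepsilon}.$$
Put $V=\ell+g$. By (11) and (13), $\Lambda=V+\tilde O(\eta)$ on the ball $|x|\le R$. On this ball $F$ is close to the identity in $C^1$, so it has a Lipschitz inverse, defined at least for $|y|\le R/2$. With large constants $q$ and $c_1$, set
$$\chi(y)=\begin{cases}V(F^{-1}y)-c_1\eta\,(1+|y|^q),&|y|\le R/2,\\ -|y|^2/4,&|y|>R/2.\end{cases}$$
Let $p_\varepsilon$ be the Gaussian density of variance $1+\varepsilon$ per mode, and let $\mathcal Z=\int p_\varepsilon e^{-\chi}$. For every admissible input, the Gibbs inequality with the density $p_\varepsilon e^{-\chi}/\mathcal Z$ gives
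$$H[y]-\mathbb E\,H[y|x]\le M\log(1+1/\varepsilon)+\mathbb E\big[\chi(y)-\Lambda(x)\big]+\log\mathcal Z . \tag{14}$$

We claim that $\mathbb E[\chi(y)|x]\le\Lambda(x)+O(\eta)$, uniformly in $x$.

Suppose first that $|x|>R$. By (a), $\mathbb E[|y|^2|x]\le|x|^2+c$. Together with (c), this gives
$$\Lambda(x)\ge\tfrac14\big(|x|^2-\mathbb E[|y|^2|x]\big)-c .$$
Also $\chi(y)\le1+R^2/16-|y|^2/4$ for all $y$. Thus $\Lambda(x)-\mathbb E[\chi(y)|x]\ge3R^2/16-c>0$.

Suppose next that $|x|\le R$. If $|y|\le R/2$, then (6) gives $|F^{-1}y-x|\le c\sqrt\varepsilon|\xi|$ and $|x|\le1+|y|+c|\xi|$. Since $\nabla V=\tilde O(\gamma^2)$, we obtain
$$\chi(y)\le V(x)-(c_1/c-c)\,\eta\,(1+|x|^q)+(c_1+c)\,\eta\,|\xi|^q ,$$
with $c$ independent of $c_1$. The same inequality holds if $|y|>R/2$, since for small $\gamma$ its left side is then below $-1$ and its right side is above $-1$. Choose $q$ and then $c_1$ so that the middle term absorbs the difference $\Lambda-V$. Averaging over $\xi$ proves the claim.

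It remains to evaluate $\mathcal Z$. The region $|y|>R/2$ contributes negligibly. In the rest we substitute $y=F(x)$. By (5), $\det DF=1+\tilde O(\gamma^2)$, and $|F(x)|^2=|x|^2+\tilde O(\gamma^2)$. Hence
$$p_\varepsilon(y)\,dy=\big(1+\tilde O(\gamma^2)\big)p_\varepsilon(x)\,dx,\qquad e^{-\chi(y)}-1=-V(x)+\tilde O(\eta).$$
Replacing the variance $1+\varepsilon$ by $1$ changes the average of $V$ by $O(\gamma^2\varepsilon)$. Therefore $\log\mathcal Z=-\langle V\rangle+O(\eta)$, and (14) completes the proof of (8).

*The coefficients.* To first order, the noiseless field in a mode $m\notin B$ is $i\kappa\sum K_0\,x_{m_1}x_{m_2}\bar x_{m_3}$. In every term $m_3$ differs from $m_1$ and $m_2$, so just two Gaussian pairings contribute to the mean square. Thus
$$\langle\ell\rangle=\lambda_0+O(\gamma^3),\qquad\text{where}\quad \lambda_k=2\kappa^2\sum_{\rm out}|K_k|^2 .$$
This is (9).

Write the linearized propagation from amplifier $k$ to the receiver as $J_kv=a_kv+b_k\bar v$, with complex matrices $a_k,b_k$. Then $\Gamma=\mathrm{av}\,\Pi J_k\Pi'J_k^{\mathsf T}\Pi$, where $\Pi'$ projects on $B'$. To first order, (4) gives
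$$(a_k-1)_{mm_1}=2i\kappa\sum K_k\,x_{m_2}\bar x_{m_3},\qquad (b_k)_{mm_3}=i\kappa\sum K_k\,x_{m_1}x_{m_2}. \tag{15}$$
We use the expansion
$$g=\tfrac12\mathrm{tr}(\Gamma-1)-\tfrac14\mathrm{tr}(\Gamma-1)^2+\tilde O(\gamma^3).$$
Below, $\|\cdot\|$ is the Hilbert–Schmidt norm of a complex matrix. In (15), $a_k-1$ is anti-Hermitian and $b_k$ is symmetric. So, to first order, $\Gamma-1$ is the map $v\mapsto2(\mathrm{av}\,\Pi b_k\Pi)\bar v$, and
$$\tfrac14\mathrm{tr}(\Gamma-1)^2=2\|\mathrm{av}\,\Pi b_k\Pi\|^2+\tilde O(\gamma^3).$$

The other trace is $\frac12\mathrm{tr}\,\Gamma=\mathrm{av}(\|\Pi a_k\Pi'\|^2+\|\Pi b_k\Pi'\|^2)$. It appears to require the second-order field, but (b) supplies what is needed. Applied to the pairs $e_m,\,ie_m$ of basis vectors with $m\in B$, it gives the exact Bogoliubov identity $\|a_k\Pi\|^2-\|b_k\Pi\|^2=M$. Hence, up to $\tilde O(\gamma^3)$,
$$\tfrac12\mathrm{tr}(\Gamma-1)=\mathrm{av}\Big[2\|\Pi b_k\Pi\|^2+\|\Pi^\perp b_k\Pi\|^2-\|\Pi^\perp a_k\Pi\|^2+\theta\big(\|\Pi a_k\Pi^\perp\|^2+\|\Pi b_k\Pi^\perp\|^2\big)\Big].$$
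Every block here vanishes at $\gamma=0$, so (15) suffices.

The sum of $|K_k|^2$ over quadruples with one specified index outside $B$ does not depend on which index is specified. Gaussian pairing in (15) therefore gives the mean square $2\lambda_k$ for each off-diagonal block of $a_k$, and $\lambda_k$ for each off-diagonal block of $b_k$. The same pairing in the in-band block yields
$$\langle g\rangle=4\kappa^2\sum_{\rm in}\big(\mathrm{av}|K_k|^2-|\mathrm{av}K_k|^2\big)+(3\theta-1)\,\mathrm{av}\,\lambda_k+O(\gamma^3).$$
This is (10). ∎

## VI. Discussion and Conclusions

As $T\to\infty$ at fixed $W$, the sums in (9) and (10), divided by $M^3$, tend to Riemann integrals. To compare with [2], let $\alpha>0$ and suppose that the dispersion is zero or is compensated after each span. Then $K_k=(N-k)K_{N-1}$ and $|K_{N-1}|^2=f/\alpha^2$, where, with $p=\omega/2\pi W$,
$$f=\frac{|1-e^{-\alpha d(1+iv)}|^2}{1+v^2},\qquad v=\frac{\beta_2(2\pi W)^2}{\alpha}(p-p_1)(p-p_2).$$
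Following [2], let $Q_1$ and $Q_2$ be the integrals of $f$ over $|p_1|,|p_2|\le\frac12$, with $\frac12<p<\frac12+p_1+p_2$ for $Q_1$ and $|p|\le\frac12$ for $Q_2$. Then
$$M^{-3}\sum_{\rm out}f\to2Q_1,\qquad M^{-3}\sum_{\rm in}f\to Q_2-2Q_1 .$$
The numbers $N-k$ have variance $(N^2-1)/12$ and mean square $(N-1)(2N-1)/6$. The quadratic terms, in units of $W(\gamma P_0/\alpha)^2$, are therefore:

| | $\Delta C_1$ | $\Delta C_2$ |
|---|---|---|
| In-band noise | $4N^2Q_1$ | $\frac13(N^2-1)Q_2-2N(N-1)Q_1$ |
| Broadband noise | $4N^2Q_1$ | $\frac13(N^2-1)Q_2+2(N-1)^2Q_1$ |
| Eqs. (22), (23) of [2] | $N^2Q_1$ | $\frac43(N^2-1)Q_2$ |

The kernel printed in [2] also differs from $f$, although the two agree at $\beta_2=0$. In that case $f=(\alpha L_{\rm eff})^2$, with $L_{\rm eff}=(1-e^{-\alpha d})/\alpha$, and $Q_1=f/6$, $Q_2=f$. For one span the loss is thus $\frac23W(\gamma P_0L_{\rm eff})^2$ for either noise band, whereas [2] has the coefficient $\frac16$. A change in the units of $\gamma P_0$ cannot reconcile the tables' rows, because for large $N$ the ratios $\Delta C_2/\Delta C_1$ differ as well.

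There is an independent check. For broadband noise, $\beta_2=0$ and $N\gg1$, our total loss is $\frac43W(\gamma P_0NL_{\rm eff})^2$. Equation (59) of [4], evaluated for an infinite train of sinc pulses, gives the same coefficient, $\frac{22}3-3\cdot\frac23-4=\frac43$. The formulas of [2] give $\frac32$.

Without dispersion compensation, (9) and (10) remain valid, but the dependence on $N$ does not factor out. In $\Delta C_1$, for example, $N^2$ is replaced under the integral by the phased-array factor $|\sum_{k=0}^{N-1}e^{ik\phi d}|^2$, familiar from [9].

When $\beta_2=0$, complex conjugation reverses the sign of $\gamma$ in (4). The corrections are then even in $\gamma$, and the errors in (9) and (10) improve to $O(\gamma^4)$. Appendix II shows that this improvement fails in general.

The physical picture proposed by Narimanov and Mitra is thus confirmed on any fixed window. At large signal-to-noise ratio, and up to $O(\gamma^4)$, the capacity is determined by the power that a Gaussian signal loses from the band and by the volume of the noise at the receiver. The leading terms of both follow from first-order four-wave mixing.

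## Appendix I. Properties of the Propagation Equation

The right side of (4) is $i\gamma\nabla\mathcal H_z(u)$, where
$$\mathcal H_z(u)=\frac{P_0w(z)}{4MT}\int_0^T\Big|\sum_mu_me^{i\omega_mt+i\beta_2\omega_m^2s(z)/2}\Big|^4dt$$
and the gradient refers to $\mathrm{Re}\langle\cdot,\cdot\rangle$. Since $\mathcal H_z$ does not depend on the overall phase of $u$, we have $\mathrm{Re}\langle u,i\nabla\mathcal H_z\rangle=0$, which is (a). In (b), $S$ is the Hessian of $\mathcal H_z$. Both assertions of (b) follow because $S$ is symmetric, while multiplication by $i$ is antisymmetric and commutes with $\Pi$.

The trilinear form in (4) has norm at most $|\kappa|$ on $\ell^1$. The iteration series is therefore majorized by that of $d\rho/dz=|\kappa|\rho^3$, with $\rho(0)=\|x\|_1+\sum_k\|n_k\|_1$. Consequently the coefficient of $\gamma^j$ is a real $(2j+1)$-linear form in $(x,n)$, of norm at most $c^{j+1}$. The series and its derivatives converge when $|\gamma|(|x|+|n|)^2$ is small. Since $\gamma R^2\to0$, this justifies all the $\tilde O$ estimates obtained by truncating or differentiating it.

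## Appendix II. The Cubic Term

This appendix is not used in the proof of the theorem. It shows that the error in (9) cannot in general be improved. Take $N=1$, so that $\Delta C_2=0$, and let $M\ge3$.

The cubic term of $\langle\ell\rangle$ is the mean interference of the first-order and second-order out-of-band fields. The former has one vertex, at $z''$. The latter has an inner vertex at $z'$ and an outer vertex at $z>z'$. The first-order field admits no internal Gaussian pairing, so exactly two of the five factors in the second-order field are paired with each other.

Pairings within a single vertex add up to $2i\kappa ML_{\rm eff}$ times the first-order field, and do not interfere with it. Pairings between the two vertices involve a frequency $\omega_j$ in the band and are of three kinds. Write $\omega,\omega_1,\omega_2,\omega_3$ for the external frequencies, and put
$$D=\omega_1^2+\omega_2^2-\omega_3^2-\omega^2=-2(\omega-\omega_1)(\omega-\omega_2).$$
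The weights $h$, and the corresponding mismatches $D'$ at the outer vertex, are:

| $h$ | $D'$ |
|---|---|
| $-2$ | $(\omega+\omega_3-\omega_j)^2+\omega_j^2-\omega_3^2-\omega^2$ |
| $-4$ | $(\omega+\omega_j-\omega_1)^2+\omega_1^2-\omega_j^2-\omega^2$ |
| $+4$ | $\omega_1^2+\omega_j^2-(\omega_1+\omega_j-\omega)^2-\omega^2$ |

The cubic term is
$$4\kappa^3\sum_{\rm out}\sum_{j\in B}\sum_h h\iiint_{z'<z}w(z)w(z')w(z'')\,\sin\Big(\frac{\beta_2}2\big[(z-z')D'+(z'-z'')D\big]\Big)dz\,dz'\,dz'' .$$
In the part linear in $\beta_2$, we may replace $z''$ by $(z+z')/2$, since the two have the same weighted mean. The bracket becomes $(z-z')(D'-D/2)$.

Now average over $\omega_j$, which has mean zero and mean square $\sigma^2$, and symmetrize in $\omega_1,\omega_2$. The sum $\sum_hh\,(D'-D/2)$ becomes
$$-\big[3(\omega-\omega_1)^2+3(\omega-\omega_2)^2+(\omega+\omega_3)^2+4\sigma^2\big]<0 .$$
The coefficient of $\gamma^3$ in $\Delta C_1$ is therefore $-c_M\beta_2+O(\beta_2^3)$, uniformly in $M$ at fixed $W$. Here $c_M$ is positive and has a positive limit as $M\to\infty$. For small nonzero dispersion, the high-SNR capacity thus contains a nonzero term of order $\gamma^3$.
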